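# ASYMPTOTICALLY NORMAL ITERATES AND OPTIMAL AVERAGING: A GENERIC INCOMPATIBILITY FOR $C^1$ MEAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the root of $g$ is sought from observations $Y_i=g(X_i)+\xi_i$, where the $\xi_i$ are independent standard normal vectors and $-g$ is strongly monotone with a bounded continuous derivative. These conditions give the classical asymptotic normality of stochastic approximation. Kushner and Yang showed that such normality yields nearly optimal averaging over a "minimal window." We ask whether it can yield an optimal full average, for the usual algorithm or for any other. Fix any algorithm that makes one observation per step. For all $g$ outside a meager set, an optimal average forces almost all of the $n$ iterates to be within $O(n^{-1/2})$ of the root. It also forces the last $\delta n$ iterates to be at a mean distance of order at least $(\delta n)^{-1/2}$. Hence, for such $g$, the average is not optimal if the iterates are asymptotically normal with a nonincreasing scale and bounded normalized first moments. For the Robbins–Monro algorithm, no deterministic gains and weights are optimal for all $g$, and for regular slow gains the minimal window generically cannot be enlarged. The two necessary conditions are attained on open sets of mean fields.

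**Key words.** stochastic approximation, averaged iterates, window of averaging, asymptotic efficiency, Baire category

**AMS subject classifications.** 62L20, 62G20, 60F05

## 1. Introduction.

Consider the stochastic approximation (SA) in $\mathbb R^r$

$$X_{n+1}=X_n+a_nY_n,\qquad Y_n=g(X_n)+\xi_n,\tag{1.1}$$

where the $\xi_n$ are independent $N(0,I)$ vectors. Let $g(\theta)=0$, and set $G=g_x(\theta)$ and $V=G^{-1}(G')^{-1}$. An estimator $T_n$ based on $n$ observations will be called *optimal at $g$* if

$$\sqrt n\,(T_n-\theta)\Rightarrow N(0,V).\tag{1.2}$$

Ruppert [1] and Polyak and Juditsky [2] showed that, with slowly decreasing gains, the average

$$\overline X_n=\frac1n\sum_{i=1}^nX_i\tag{1.3}$$

is optimal. For nonlinear $g$, the result in [2] requires $g(x)=G(x-\theta)+O(|x-\theta|^{1+\alpha})$ for some $\alpha\in(0,1]$. If $a_n=n^{-\gamma}$, it also requires $1/(1+\alpha)<\gamma<1$. The classical limit theorem for $(X_n-\theta)/\sqrt{a_n}$ needs no such exponent. Apart from stability, differentiability at the root is enough [3], [4].

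Kushner and Yang [5] proposed that the benefit of averaging is essentially a consequence of the classical limit theorem. From the functional form of that theorem alone, they proved that the normalized sum of $t/a_n$ consecutive iterates has asymptotic covariance $V+O(1/t)$. They called this the minimal window. For longer windows, which are needed to reach the rate $n^{-1/2}$, they added further hypotheses, including a quadratic remainder for $g$.

This suggests a question. *Can the full average be optimal under only the smoothness that gives asymptotic normality?* If this fails for $a_n=n^{-\gamma}$, one might try other gains, gains chosen from the data, momentum, or feedback of the average into the recursion.

It will be seen that, for a generic $C^1$ mean field, none of these can succeed while the iterates retain a limit theorem of the classical kind, with a nonincreasing scale and bounded normalized first moments. Two requirements conflict. Observations taken much farther than $n^{-1/2}$ from the root are useless at the level of (1.2), so the iterates must be concentrated. But an optimal average must respond fully to the latest noise terms, so the latest iterates must be spread out.

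The closest earlier result that we know is [6, Thm. 2]. It constructs a problem without a Lipschitz Hessian on which tail averaging, with a constant gain equal to a power of the horizon, misses the rate $n^{-1/2}$. The bias of averaging under Markov noise and small $\gamma$ is studied in [7]. These results concern particular recursions and gains, whereas Theorems 2.1 and 3.1 apply to every algorithm with one observation per step. The obstruction is specific to averaging. In one dimension, the adaptive procedures of Lai and Robbins [8], [9] have an optimal last iterate with only differentiability at the root. Methods that evaluate the field twice with the same noise, such as [10], are outside our setting.

The proof of Theorem 2.1 uses ideas from the Hájek–Le Cam theory, in which regular efficient estimators are asymptotically linear [11, Chap. 8]. A category argument replaces the assumption of regularity. For earlier work on pointwise efficiency bounds outside small exceptional sets, see Pfanzagl [12].

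In §2, we obtain necessary conditions for any estimator to be optimal. They are applied to averages in §3. Section 4 treats (1.1) with arbitrary gains and weights, and the size of the window. In §5, the conditions are shown to be attainable.

## 2. The basic theorem for general algorithms.

For $\alpha\in[0,1]$, let $\mathcal B_\alpha$ be the Banach space of $C^1$ maps $g:\mathbb R^r\to\mathbb R^r$ with finite norm

$$\|g\|=|g(0)|+\sup_x|g_x(x)|+\sup_{x\ne y}\frac{|g_x(x)-g_x(y)|}{|x-y|^\alpha}.$$

The last term is omitted when $\alpha=0$, which is the main case. Let $\mathcal G_\alpha$ be the open subset of those $g$ for which there is $\mu>0$ with

$$z'g_x(x)z\le-\mu|z|^2\qquad\text{for all }x,z.\tag{2.1}$$

Each such $g$ has a unique root. The quantities $\theta=\theta(g)$ and $G=G(g)$ are continuous in $g$. A set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement in $\mathcal G_\alpha$ is dense.

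All results below also hold if $\mathcal B_\alpha$ is replaced by its closed subspace of gradient fields, since every perturbation that we use is a gradient. Thus they cover the minimization of strongly convex functions.

*Assumption A2.1.* For each horizon $n$, the algorithm observes $Y_i=g(X_i)+\xi_i$, $i\le n$, with independent $N(0,I)$ noise. The iterate $X_i=X_{n,i}$ is a Borel function of $Y_1,\dots,Y_{i-1}$ and of an independent random seed. The estimator $T_n$ is a Borel function of the seed and all $n$ observations. These functions do not depend on $g$.

The algorithm is *horizon free* if the rule for $X_i$ does not depend on $n$.

*Comment on* (A2.1). No recursive form is assumed. Matrix gains, adaptive gains, momentum, restarts and batching are all allowed.

Let $P_g$ be the law of the data for a given $n$. Given the seed, it has the density $\prod_i\varphi(y_i-g(X_i))$, where $\varphi$ is the $N(0,I)$ density. By Scheffé's lemma, $P_g$ is continuous in $g$ in total variation. Also,

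$$\frac{dP_{g+f}}{dP_g}=\exp\Big(\sum_{i=1}^nf(X_i)'\xi_i-\frac12\sum_{i=1}^n|f(X_i)|^2\Big),\qquad \xi_i=Y_i-g(X_i).\tag{2.2}$$

Define $\rho_n=n^{-1/(2+2\alpha)}$ and

$$p_n(M)=\frac1n\sum_{i=1}^nP_g\{|X_i-\theta|\le M\rho_n\},\qquad p(g)=\lim_{M\to\infty}\liminf_{n}p_n(M).$$

For $\alpha=0$, $p(g)$ is the asymptotic fraction of the iterates that lie within $O(n^{-1/2})$ of the root.

THEOREM 2.1. *Assume* (A2.1) *and fix $\alpha\in[0,1]$. There is a meager set in $\mathcal G_\alpha$, depending on the algorithm and the estimator, outside of which the following hold.*

(a) *If $\{\sqrt n(T_n-\theta)\}$ is tight, then $p(g)>0$.*

(b) *If $T_n$ is optimal at $g$, then $p(g)=1$ and*

$$\sqrt n\,(T_n-\theta)=-G^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_P(1).\tag{2.3}$$

*Proof. Part 1. The exceptional set.* Put

$$Z_n(g)=-\sqrt n\,G(g)(T_n-\theta(g)),$$

and let $\mathcal L_n(g)$ be its law under $P_g$. For fixed $n$, this law is weakly continuous in $g$. Let $d$ be the bounded Lipschitz metric. For positive integers $K,k,N$, the sets

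$$A_K=\{g:E_g\min(1,|Z_n(g)|/K)\le1/10\text{ for all }n\},\tag{2.4}$$

$$B_{k,N}=\{g:d(\mathcal L_n(g),N(0,I))\le1/k\text{ for all }n\ge N\}$$

are closed in $\mathcal G_\alpha$, so their boundaries are nowhere dense. The exceptional set is the union of these boundaries. Fix $g$ outside it. Then $g$ is interior to each of the above sets that contains it.

*Part 2. A perturbation.* Let $v\ne0$ and $\epsilon\in(0,1)$. We construct a smooth function $\chi$ with values in $[0,1]$ and a smooth gradient field $\psi$. Both vanish outside some ball $\{|y|\le M\}$, and

$$\psi(y)=v\ \text{ for }|y|\le1/\epsilon,\qquad|\psi-\chi v|\le\epsilon,\qquad|\psi_y|+|\psi_{yy}|\le\epsilon.\tag{2.5}$$

Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $s\ge1$, set $\chi(y)=\chi_0(s^{-1}\log|y|)$, and let $\psi$ be the gradient of $\chi(y)v'y$. For $j=1,2,3$, the $j$th derivatives of $\chi$ vanish on $\{|y|\le e^s\}$ and are $O(s^{-1}|y|^{-j})$ elsewhere. Hence (2.5) holds for large $s$.

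Define

$$h_n(x)=g(x)+n^{-1/2}\psi\big((x-\theta)/\rho_n\big).\tag{2.6}$$

Since $n^{-1/2}=\rho_n^{1+\alpha}$, (2.5) gives $\|h_n-g\|\le4\epsilon$ for large $n$. Take $\epsilon<1/|G^{-1}v|$, and small enough that $h_n\in\mathcal G_\alpha$.

The root $\theta_n$ of $g+n^{-1/2}v$ satisfies $\sqrt n(\theta_n-\theta)\to-G^{-1}v$. Since $\rho_n\ge n^{-1/2}$, it lies for large $n$ in the interior of the ball on which $h_n=g+n^{-1/2}v$. Thus $\theta(h_n)=\theta_n$ and $G(h_n)=g_x(\theta_n)\to G$. Consequently

$$Z_n(g)=(I+o(1))Z_n(h_n)+v+o(1),\tag{2.7}$$

where the $o(1)$ terms are deterministic.

*Part 3. Proof of* (a). Tightness implies that $g$ is interior to some $A_K$. Take $|v|=4K$, and $\epsilon$ so small that $h_n\in A_K$ for large $n$. The event $\{|Z_n(g)|<K\}$ has $P_g$-probability at least $0.9$. By (2.7), it is disjoint from $\{|Z_n(h_n)|<K\}$ for large $n$, so its $P_{h_n}$-probability is at most $0.1$.

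By (2.2), the relative entropy of $P_g$ with respect to $P_{h_n}$ is at most $\frac12(4K+1)^2p_n(M)$. Pinsker's inequality now yields

$$(0.8)^2\le\tfrac14(4K+1)^2p_n(M)$$

for large $n$. Hence $p(g)>0$.

*Part 4. Proof of* (b). Fix a unit vector $v$. For each $k$, $g$ is interior to some $B_{k,N_k}$. Choose $\epsilon_k\to0$, small enough for Part 2, such that this set contains the closed ball of radius $4\epsilon_k$ about $g$. Let $\psi^k,\chi^k,M_k$ and $h_n^k$ be the corresponding objects of Part 2.

By (2.7), there are $N_k'\to\infty$ with the following property. For any choice of $n=n_k\ge N_k'$, the variables $Z^k=Z_{n_k}(g)$ satisfy, as $k\to\infty$,

$$Z^k\Rightarrow N(0,I)\text{ under }P_g,\qquad Z^k\Rightarrow N(v,I)\text{ under }P_{h^k_{n_k}}.\tag{2.8}$$

Write $\psi_i$ and $\chi_i$ for the values of $\psi^k$ and $\chi^k$ at $(X_i-\theta)/\rho_n$, and set

$$\Delta_k=\frac1{\sqrt n}\sum_i\psi_i'\xi_i,\qquad Q_k=\frac1n\sum_i|\psi_i|^2\le(1+\epsilon_k)^2.$$

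The likelihood ratio (2.2) is $L_k=\exp(\Delta_k-Q_k/2)$. Since $\exp(2\Delta_k-2Q_k)$ has mean one, $E_gL_k^2\le\exp((1+\epsilon_k)^2)$.

Let $\ell(z)=\exp(v'z-1/2)$ and $\ell_A=\min(\ell,A)$, and let $\zeta$ be $N(0,I)$. Then $E\ell(\zeta)^2=e$. By (2.8),

$$E_gL_k\ell_A(Z^k)\to E\ell(\zeta)\ell_A(\zeta),\qquad E_g\ell_A(Z^k)^2\to E\ell_A(\zeta)^2.$$

Expanding the square gives

$$\limsup_kE_g\big(L_k-\ell_A(Z^k)\big)^2\le E\big(\ell(\zeta)-\ell_A(\zeta)\big)^2,$$

and the right side tends to zero as $A\to\infty$. Thus $L_k-\ell(Z^k)\to0$ in probability. The variables $\ell(Z^k)$ are tight in $(0,\infty)$, so we can take logarithms to get

$$\Delta_k-Q_k/2=v'Z^k-1/2+o_P(1).\tag{2.9}$$

The left side is bounded in $L^2$ and converges in law to $N(-1/2,1)$. Since $E_g\Delta_k=0$, it follows that $E_gQ_k\to1$.

By (2.5), $|\psi_i|^2\le\chi_i+3\epsilon_k$. Therefore

$$E_g\frac1n\sum_i(1-\chi_i)\to0.\tag{2.10}$$

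In particular, $p_{n_k}(M_k)\to1$. If $p(g)<1$, we could have chosen the $n_k$ so that $p_{n_k}(M_k)\le(1+p(g))/2$ for all $k$. Hence $p(g)=1$.

Finally, (2.5) and (2.10) imply $E_gn^{-1}\sum_i|\psi_i-v|^2\to0$. Hence $Q_k\to1$ in probability and $\Delta_k-n^{-1/2}\sum_iv'\xi_i\to0$ in $L^2$. By (2.9),

$$v'\Big(Z_n(g)-n^{-1/2}\sum_i\xi_i\Big)\to0$$

in probability along $n_k$. Every subsequence of the integers contains an admissible sequence $\{n_k\}$, and $v$ is arbitrary. This proves (2.3). □

**Discussion of the theorem.** The perturbations (2.6) are $C^\infty$ with compact support. Category is used only to turn pointwise convergence into convergence along these perturbations. The conclusions of (b) therefore also hold at any $g$, for example a linear one, at which $d(\mathcal L_n,N(0,I))\to0$ uniformly over all such perturbations of sufficiently small norm. Thus the negative results of §3 also exclude this kind of uniformity over smooth mean fields.

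## 3. Consequences for the averaged iterates.

In this section $\alpha=0$.

*Assumption A3.1.* $T_n=\sum_{i=1}^nw_{n,i}X_i$, where the weights are deterministic, $\sum_iw_{n,i}=1$, and $|w_{n,i}|\le\kappa/n$ for some $\kappa<\infty$.

This includes (1.3), windows containing a fixed fraction of the iterates, and weights proportional to a nonnegative power of $i$ or of $\log(i+1)$.

THEOREM 3.1. *Assume* (A2.1) *and* (A3.1). *For every $g$ outside a meager subset of $\mathcal G_0$, optimality of $T_n$ at $g$ implies the following.*

(a) $p(g)=1$.

(b) *If $m=m_n\le n$ and $\liminf m_n/n>0$, then for each $y>0$,*

$$\limsup_nP_g\Big\{\frac\kappa{\sqrt m}\sum_{i=n-m+1}^n|X_i-\theta|<y\Big\}\le P\{|G^{-1}\xi_1|\le y\}.\tag{3.1}$$

(c) *If the algorithm is horizon free, then $n^{-1/2}\sum_{i=1}^n|X_i-\theta|\to\infty$ in probability.*

*Proof.* Use the exceptional set of Theorem 2.1, which gives (a).

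For (b), define

$$H_n=\frac n{\sqrt m}\sum_{i=n-m+1}^nw_{n,i}(X_i-\theta).$$

Then $|H_n|$ is no larger than the random variable in (3.1). By (2.3),

$$H_n=-G^{-1}\frac1{\sqrt m}\sum_{i=n-m+1}^n\xi_i+D_n+o_P(1),$$

where $D_n$ is a function of the seed and $\xi_1,\dots,\xi_{n-m}$. The first term is $N(0,V)$ and is independent of $D_n$. Anderson's inequality [13] states that translating a centered normal vector cannot increase the probability of a ball centered at the origin. Conditioning on $D_n$ gives (3.1).

For (c), fix an integer $J$ and let $m=\lfloor n/(2J)\rfloor$. Apply (b) at the horizons $n-jm$, $0\le j<J$. Since the algorithm is horizon free, this concerns $J$ disjoint blocks of a single run. Let $\eta$ denote the right side of (3.1). By Markov's inequality, with probability at least $1-2\eta-o(1)$, the sum of $|X_i-\theta|$ is at least $y\sqrt m/\kappa$ on at least half of the blocks. On this event, for large $n$,

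$$n^{-1/2}\sum_{i\le n}|X_i-\theta|\ge y\sqrt J/(4\kappa).$$

Let $J\to\infty$ and then $y\to0$. □

The next condition says that the iterates have an exact rate of convergence which does not deteriorate during the run.

*Condition A3.2* (at $g$). There are $c>0$, $C<\infty$ and numbers $\sigma_{n,i}>0$, nonincreasing in $i$, such that for large $n$ and $n/4\le i\le n$,

$$E_g|X_i-\theta|\le C\sigma_{n,i},\qquad P_g\{|X_i-\theta|\ge\sigma_{n,i}\}\ge c.$$

All of these quantities may depend on $g$.

*Comment on* (A3.2). Suppose that the algorithm is horizon free and that $(X_n-\theta)/\sigma_n$ converges in law to a nondegenerate normal vector, with $\sigma_n$ nonincreasing and $E|X_n-\theta|=O(\sigma_n)$. Then (A3.2) holds with $\sigma_{n,i}=\sigma_i$. The dependence on $n$ also allows constant gains and schedules adapted to the horizon.

THEOREM 3.2. *Assume* (A2.1) *and* (A3.1). *The set of $g\in\mathcal G_0$ at which* (A3.2) *holds and $T_n$ is optimal is meager.*

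*Proof.* Suppose that both properties hold at some $g$ outside the exceptional set of Theorem 3.1. Let $\nu=\lceil n/2\rceil$.

First suppose that $\sqrt n\,\sigma_{n,\nu}\to\infty$ along a subsequence. Fix $M$. For large $n$ in this subsequence, each iterate with $n/4\le i\le\nu$ is farther than $M/\sqrt n$ from $\theta$ with probability at least $c$. Hence $p(g)\le1-c/4$, contradicting Theorem 3.1(a).

Otherwise $E_g|X_i-\theta|=O(n^{-1/2})$ uniformly in $\nu\le i\le n$. Take $m=\lfloor\delta n\rfloor$ with $\delta<1/2$. The random variable in (3.1) then has mean at most $C_1\sqrt\delta$, where $C_1$ does not depend on $\delta$. Choose $y$ so that the right side of (3.1) is $1/2$. For small $\delta$, Markov's inequality contradicts (3.1). □

**Discussion of the theorems.**

(a) *The role of outliers.* For a horizon free algorithm, parts (a) and (c) of Theorem 3.1 must hold together. A typical iterate is within $O(n^{-1/2})$ of the root, but the mean distance is of larger order. Thus, for generic $g$, optimal averaging is possible only by means of rare large excursions.

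(b) *The bound on the weights.* Some such bound is needed in Theorem 3.2, because the last iterate of an adaptive algorithm can be optimal [8], [9]. For (1.1) with deterministic gains, the next section obtains a negative result with no bound on the weights.

## 4. Gains, weights and windows for the classical algorithm.

We now return to (1.1), with a fixed $X_1$ and deterministic scalar gains $a_i\ge0$. Write

$$\delta g(x)=g(x)-G(x-\theta).$$

For $g\in\mathcal G_0$ and each $\epsilon>0$, there is $C_\epsilon$ such that

$$|\delta g(x)|\le\epsilon|x-\theta|+C_\epsilon|x-\theta|^2.\tag{4.1}$$

LEMMA 4.1. *Let $g\in\mathcal G_0$ satisfy* (2.1) *and $|g_x|\le\Lambda$.*

(a) *Suppose that $0<a_i\to0$ and $a_i/a_{i+1}\le1+\mu a_i/2$ for large $i$. Then $E|X_i-\theta|^2\le Ca_i$, where $C$ depends only on the gains, $r,\mu,\Lambda$ and a bound for $|X_1-\theta|$.*

(b) *Suppose that $m<i$ and $a_{i-m}+\dots+a_{i-1}\ge1/(4\Lambda)$. Then for each unit vector $u$ and each $y>0$,*

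$$P\{|u'(X_i-\theta)|\le y\}\le8\Lambda y\sqrt m.$$

The proof is in the Appendix.

**Arbitrary gains and weights.** In the next theorem, $\alpha=0$, and the gains and weights may depend on the horizon. No monotonicity is assumed, and the weights may have either sign. Let $e_1$ be the first coordinate vector.

THEOREM 4.2. *Use* (1.1) *with deterministic gains $a_i=a_{n,i}\ge0$. Let $T_n=\sum_{i=1}^{n+1}w_{n,i}X_i$ with deterministic real weights. Suppose that $T_n$ is optimal at the four linear fields*

$$g(x)=-\lambda(x-\theta),\qquad\lambda\in\{1,2\},\quad\theta\in\{0,e_1\}.$$

*Then $p(g)=0$ for every $g\in\mathcal G_0$. Consequently, for any estimator $\tilde T_n$ computed from the run, $\{\sqrt n(\tilde T_n-\theta)\}$ is tight only on a meager subset of $\mathcal G_0$. In particular, no such gains and weights are optimal throughout $\mathcal G_0$.*

*Proof.* For the linear fields, work with the first coordinate and write $w_i=w_{n,i}$. Solving (1.1) gives

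$$T_n=c_n(\lambda)+\sum_{j=1}^nb_j(\lambda)(\lambda\theta+\xi_j),$$

where $c_n(\lambda)$ is a constant that does not depend on $\theta$, and

$$b_j(\lambda)=a_j\pi_j(\lambda),\qquad\pi_j(\lambda)=\sum_{i>j}w_i\prod_{j<k<i}(1-\lambda a_k).$$

We have $\pi_n=w_{n+1}$ and $\pi_{j-1}=w_j+\pi_j-\lambda b_j$. Hence

$$\pi_j(\lambda)=\sum_{i>j}w_i-\lambda\sum_{k>j}b_k(\lambda).\tag{4.2}$$

Since $T_n$ is normal, (1.2) implies convergence of the normalized means and variances. Comparing the two roots gives $\lambda\sum_jb_j(\lambda)\to1$. The variances give $n\lambda^2\sum_jb_j(\lambda)^2\to1$. Thus $n\sum_j(\lambda b_j(\lambda)-1/n)^2\to0$, and by the Schwarz inequality,

$$\epsilon_n:=\frac1n+\sum_{\lambda=1,2}\sum_j|\lambda b_j(\lambda)-1/n|\to0.$$

Subtracting the two cases of (4.2) eliminates the weights and yields $|\pi_j(1)-\pi_j(2)|\le\epsilon_n$. Therefore $b_j(1)-b_j(2)\le\epsilon_na_j$. Summing over any set of $m$ consecutive indices gives

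$$\frac m{2n}-\epsilon_n\le\epsilon_n\sum_ja_j.\tag{4.3}$$

Now let $g\in\mathcal G_0$ with $|g_x|\le\Lambda$, and take $m=\lceil(2+1/(2\Lambda))n\epsilon_n\rceil=o(n)$. By (4.3), any $m$ consecutive gains have sum at least $1/(4\Lambda)$. Lemma 4.1(b) gives

$$p_n(M)\le m/n+8\Lambda M\sqrt{m/n}\to0.$$

Thus $p(g)=0$, and Theorem 2.1(a) completes the proof. □

**A note on Hölder derivatives.** Let $a_i=i^{-\gamma}$ with $0<\gamma<1/(1+\alpha)$. Lemma 4.1(b), with $m$ of order $n^\gamma$, gives

$$p_n(M)=O(n^{\gamma-1}+M\rho_nn^{\gamma/2})\to0$$

for every $g\in\mathcal G_\alpha$. By Theorem 2.1(a), any estimator computed from the run has the rate $n^{-1/2}$ only on a meager subset of $\mathcal G_\alpha$. So the restriction $\gamma>1/(1+\alpha)$ in [2] is necessary for every estimator, except possibly at the endpoint.

**The window of averaging.** Windows of length $o(n)$ are not covered by §3. The following theorem shows that, generically, no prescribed window of larger order than $1/a_n$ can be used.

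THEOREM 4.3. *Use* (1.1) *with $a_n\downarrow0$ and $na_n\uparrow\infty$. Let $1\le q_n\le n$ be integers with $q_na_n\to\infty$, and let $0<\epsilon_n\to0$. For every $g$ outside a meager subset of $\mathcal G_0$, the sequence*

$$W_n=\frac1{\epsilon_n\sqrt{a_n}}\cdot\frac1{q_n}\sum_{i=n}^{n+q_n-1}(X_i-\theta)$$

*is not tight. In particular, taking $\epsilon_n=(q_na_n)^{-1/2}$, the window sums normalized by $\sqrt{q_n}$ are not tight outside a meager set.*

*Proof.* Define the closed sets $A_K$ by (2.4), with $W_n$ in place of $Z_n$. As before, it is enough to show that they have no interior points.

Suppose that $g$ is interior to $A_K$. Take a neighborhood of $g$ in $A_K$ on which $\mu$, $\Lambda$ and the bound for $|X_1-\theta|$ are uniform. We have $a_i/a_{i+1}\le1+1/i=1+o(a_i)$, and $a_j\ge a_n/2$ for $j\le2n$. Apply Lemma 4.1, with $m=\lceil1/(2\Lambda a_n)\rceil$ in part (b). There are $C$ and $\beta>0$ such that, throughout the neighborhood, for large $n$ and $n\le i\le2n$,

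$$E|X_i-\theta|^2\le Ca_n,\qquad P\{|e_1'(X_i-\theta)|\le\beta\sqrt{a_n}\}\le1/2.\tag{4.4}$$

Let $f:\mathbb R\to[0,1]$ be smooth, with $f(0)=0$ and $f(y)=1$ for $|y|\ge\beta$. Set

$$h_n(x)=g(x)+\eta\sqrt{a_n}\,f\big(e_1'(x-\theta)/\sqrt{a_n}\big)e_1.$$

For a small fixed $\eta>0$ and large $n$, $h_n$ lies in the neighborhood, and its root is $\theta$. Run (1.1) with the field $h_n$. Let $F_n$ be the mean of $f(e_1'(X_i-\theta)/\sqrt{a_n})$ over the window. Summing the observations over the window gives

$$-G\sum(X_i-\theta)=\eta q_n\sqrt{a_n}\,F_ne_1+\sum\delta g(X_i)+\sum\xi_i-\sum\frac{X_{i+1}-X_i}{a_i},\tag{4.5}$$

where $G$ and $\delta g$ belong to the unperturbed field $g$.

Consider the last three sums in $L^1$. The first is $o(q_n\sqrt{a_n})$ by (4.1) and (4.4). The second is $O(\sqrt{q_n})$. The third is $O(a_n^{-1/2})$, by summation by parts, (4.4) and the monotonicity of the gains. Since $q_na_n\to\infty$, all three are $o(q_n\sqrt{a_n})$.

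By (4.4), $EF_n\ge1/2$. Since $0\le F_n\le1$, it follows that $P\{F_n\ge1/4\}\ge1/3$. Hence (4.5) implies that $|W_n|\ge\eta/(8|G|\epsilon_n)$ with probability at least $1/3-o(1)$. This contradicts $h_n\in A_K$ for large $n$. □

## 5. Attaining the bounds.

We finally show that the conditions of Theorem 3.1 can be met on open sets, and that the order in (3.1) cannot be improved. For $c>0$, let $\mathcal G^c$ be the set of $g\in\mathcal G_0$ which satisfy (2.1) for some $\mu>2/c$. These sets are open, and their union is $\mathcal G_0$.

THEOREM 5.1. *Fix $c>0$.*

(a) *There is a horizon dependent algorithm satisfying* (A2.1) *such that, for every $g\in\mathcal G^c$, $\overline X_n$ is optimal and, for large $n$,*

$$E|X_i-\theta|^2\le\frac{C(g)}{\min\{i,\ n-i+\sqrt n\}},\qquad i\le n.\tag{5.1}$$

*In particular, the sum of $E|X_i-\theta|$ over the last $m$ iterates is $O(\sqrt m)$, uniformly in $m\le n$.*

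(b) *There is a horizon free algorithm satisfying* (A2.1) *for which $\overline X_n$ is optimal at every $g\in\mathcal G^c$.*

The second half of the algorithm in (a) has the form of dual averaging [14]. Its gain is that of a Brownian bridge, and it drives the sum of the observations toward zero. The algorithm in (b) estimates the slope by finite differences, as in Venter [15], and is meant only as an existence proof.

*Proof. Part 1. Known horizon.* Let $\nu=\lceil n/2\rceil$, $S_i=\sum_{j\le i}Y_j$ and $\tau_i=n-i+\sqrt n$. For $i<\nu$, use (1.1) with $a_i=c/i$. Thereafter use

$$X_{i+1}=X_\nu+\frac c{\tau_i}S_i,\qquad\nu\le i<n.\tag{5.2}$$

Lemma 4.1(a) gives $E|X_i-\theta|^2=O(1/i)$ for $i\le\nu$. Hence $E|g(X_\nu)|^2=O(1/n)$ and, by Minkowski's inequality, $E|S_\nu|^2=O(n)=O(\tau_\nu)$.

For $i\ge\nu$, write $b=c/\tau_i$. Then

$$S_{i+1}=(I+bA_i)S_i+g(X_\nu)+\xi_{i+1},$$

where $A_i$ is the mean of $g_x$ on the segment from $X_\nu$ to $X_{i+1}$. We have $|I+bA_i|^2\le1-2\mu b+\Lambda^2b^2$ and $b\le c/\sqrt n$. Use the inequality

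$$|x+y|^2\le(1+\mu b/2)|x|^2+(1+2/(\mu b))|y|^2.$$

Since $\mu c>2$ and $1/b=O(n)$, we obtain for large $n$

$$E|S_{i+1}|^2\le(1-2/\tau_i)E|S_i|^2+C_0,$$

with $C_0$ independent of $i$ and $n$. Because $\tau_{i+1}=\tau_i-1$, induction gives $E|S_i|^2\le C\tau_i$. This and (5.2) imply (5.1), and also $S_n=o_P(\sqrt n)$.

By (4.1) and (5.1),

$$\sum_iE|\delta g(X_i)|\le\epsilon\,O(\sqrt n)+C_\epsilon O(\log n)$$

for each $\epsilon>0$. Thus this sum is $o(\sqrt n)$. Optimality follows from the identity

$$nG(\overline X_n-\theta)=S_n-\sum_i\xi_i-\sum_i\delta g(X_i).\tag{5.3}$$

*Part 2. Unknown horizon.* Set aside the times $j^2$ and $j^2+1$, $j\ge2$. At the remaining, "regular" times, run (1.1), with gain $c/k$ at the $k$th regular step.

At time $j^2+1$, observe at the current regular iterate plus $j^{-1/4}e_l$, where $e_l$ is the coordinate vector with $l\equiv j\pmod r$. Multiply that observation by $j^{1/4}$. The regular iterate is within $O(1/j)$ of $\theta$ in $L^2$. So the scaled observation is the sum of $Ge_l$, a term that tends to zero in $L^1$, and a noise term with covariance $j^{1/2}I$. Let the $l$th column of $\hat G_j$ be the mean of the scaled observations in direction $e_l$ made before time $j^2$. The noise in this mean has variance $O(j^{-1/2})$. Hence $\hat G_j\to G$ in probability.

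Let $\tilde X_j,\tilde Y_j,\tilde\xi_j$ be the means of the regular iterates, observations and noise terms before time $j^2$. There are $j^2-O(j)$ such times. Put

$$\hat\theta_j=\tilde X_j-\hat G_j^{-1}\tilde Y_j,$$

or $\hat\theta_j=\tilde X_j$ if the inverse is not defined. By Lemma 4.1(a) and (4.1),

$$\tilde X_j-\theta=O_P(1/j),\qquad\tilde Y_j=G(\tilde X_j-\theta)+\tilde\xi_j+o_P(1/j).$$

Therefore $\hat\theta_j-\theta=-G^{-1}\tilde\xi_j+o_P(1/j)$.

At time $j^2$, choose the iterate so that $\overline X_{j^2}=\hat\theta_j$, and discard its observation. For $j^2\le n<(j+1)^2$, there are at most $2j$ further iterates. The regular ones are $O(1/j)$ from $\theta$ in $L^2$, and the one other is $O(1)$. Thus

$$n(\overline X_n-\theta)=j^2(\hat\theta_j-\theta)+O_P(1),$$

which gives (1.2). □

## Appendix.

*Proof of Lemma* 4.1. *Part 1. Mean square bound.* Let $v_i=E|X_i-\theta|^2$. By (2.1),

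$$v_{i+1}\le(1-2\mu a_i+\Lambda^2a_i^2)v_i+ra_i^2.$$

The assumption on the gains then gives, for all $i$ beyond some $i_0$,

$$v_{i+1}/a_{i+1}\le(1-\mu a_i)v_i/a_i+2ra_i.$$

Hence $v_i/a_i\le\max(v_{i_0}/a_{i_0},2r/\mu)$ for $i\ge i_0$. The first inequality bounds the finitely many earlier terms. This proves (a).

*Part 2. Small balls.* Let $l$ be the largest index for which $a_l+\dots+a_{i-1}\ge1/(4\Lambda)$. Then $l\ge i-m$ and $a_{l+1}+\dots+a_{i-1}<1/(4\Lambda)$.

The iterate $X_i$ is a $C^1$ function of the noise. For $l\le j<i$,

$$\frac{\partial X_i}{\partial\xi_j}=a_j\big(I+a_{i-1}g_x(X_{i-1})\big)\cdots\big(I+a_{j+1}g_x(X_{j+1})\big).$$

The matrix product differs from $I$ by at most $e^{1/4}-1<1/2$ in norm. Put $s=(a_l^2+\dots+a_{i-1}^2)^{1/2}$. By the Schwarz inequality, $s\ge1/(4\Lambda\sqrt m)$.

In the space of $(\xi_l,\dots,\xi_{i-1})$, consider the unit vector $(a_lu,\dots,a_{i-1}u)/s$. The derivative of $u'X_i$ in this direction is everywhere at least $s/2$. Condition on all components of the noise orthogonal to it. The event $\{|u'(X_i-\theta)|\le y\}$ then confines a standard normal variable to an interval of length at most $4y/s$. Its probability is at most $2y/s\le8\Lambda y\sqrt m$. □
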